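# Forward Alignment Trains Two-Layer Leaky ReLU Networks on Independent Inputs without Initialization Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward Alignment updates a layer using fixed approximate activations in place of its true input. Woo et al. stated that this rule drives the error to zero in two-layer linear networks with specially balanced initial weights. In this work, we remove both linearity and the initialization constraint. For the continuous-time rule on a two-layer leaky ReLU network, with linearly independent inputs and linearly independent approximate activations, the loss averaged up to time $t$ is $O(t^{-3/5})$ from every initialization. Neither independence condition can be dropped. The error itself tends to zero if there is one output, if the inputs are orthogonal, if the network is linear, or if the loss allows a positive tolerance, as the squared hinge loss does. We also bound the error when the feedback path is asymmetric and weight decay is used. Under rank conditions, we extend convergence to three-layer binary classifiers, and to pyramidal networks of any depth whose upper learning rates decay.

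## 1 Introduction

Backpropagation (BP) needs two exact signals to update a layer: the error arriving from above and the activation arriving from below. Feedback Alignment (FA) [2] approximates the first. Forward Alignment, introduced by Woo, Park, Hong and Jeon [1], approximates the second. It is the basis of their Activation Sharing with Asymmetric Paths (ASAP) algorithm, which avoids weight transport and reduces the number of stored activations.

The convergence theorem of [1] covers two-layer linear networks on a special set of initial weights. In that setting Forward Alignment is the transpose of FA, so the work of Baldi, Sadowski and Lu [3] already handles arbitrary initial weights. However, a nonlinearity breaks this correspondence. It also destroys the conservation law that keeps the weights bounded in the linear case. To our knowledge, no convergence guarantee has been given for Forward Alignment or ASAP in a nonlinear network.

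In this paper, we replace the conservation law with three estimates that together limit the growth of the weights. All results are in continuous time and, unless stated otherwise, assume linearly independent inputs and approximate activations.

- In two-layer leaky ReLU networks, the average loss vanishes from every initialization. The error itself vanishes in four settings, one of which contains the theorem of [1] (Theorem 1).
- With an asymmetric feedback path and weight decay $\lambda\le1$, the long-run average squared error is $O(\lambda^{3/5})$, uniformly over initializations (Theorem 2).
- Three-layer binary classifiers with the squared hinge loss converge from every initialization. Sufficiently pyramidal networks of any depth converge exponentially from almost every initialization when the upper layers learn at a rate such as $1/(1+t)$ (Theorem 3).

The independence conditions can be supplied by a wide fixed random first layer, whose output is shared as in [1] (Corollary 2).

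## 2 Related works

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product, and $\odot$ denotes the entrywise product.

### 2.1 Forward Alignment in linear networks

For a linear network $WA$ with whitened inputs and target $T$, Forward Alignment follows

$$\dot W=EC^T,\qquad \dot A=W^TE,\qquad E=T-WA, \tag{1}$$

where $C$ is fixed. The theorem of [1, Appendix A] states that $E\to0$ if $C$ has full column rank and $AC^T=\frac12W^TW$ initially. Its proof, modeled on [2], uses a matrix conservation law whose trace is

$$\tfrac12\|W\|^2-\langle C,A\rangle=\text{const}. \tag{2}$$

### 2.2 Training with random fixed feedback weights

Transposing equation (1) gives linear FA. Baldi et al. [3, Theorem 8] treated arbitrary initial weights with a potential function (see also [4, Appendix E]). Our Lemma 2 adapts that potential to nonlinear networks. Girotti et al. [5] obtained rates for linear dynamics that decouple into scalar equations.

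For nonlinear FA, Song et al. [6] proved convergence in very wide two-layer networks. Robertson and Koyejo [7] showed that the analogue of equation (2) survives in leaky ReLU networks. They proved convergence for special initial weights and orthogonally separable or nearly orthogonal data. These results concern a different learning rule and do not transfer to nonlinear Forward Alignment.

### 2.3 Training with exact or compressed activations

Linearly independent features and an activation slope bounded away from zero give lower bounds on the gradient [8, 9]. Nguyen and Mondelli [9] used such a bound to prove convergence of BP in pyramidal networks under quantitative conditions on the initialization. We use the same type of bound for the first layer. The guarantee for activation compression in [10] relies on an unbiased gradient estimate. In our setting, the approximate activations may be unrelated to the true ones.

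## 3 Forward Alignment to train nonlinear networks without initialization constraints

### 3.1 Nonlinear learning dynamics

Let $X\in\mathbb R^{n_x\times N}$ contain $N$ inputs as columns. The network computes

$$H=\phi(AX),\qquad F=WH,\qquad \phi(z)=\max(z,\alpha z),$$

where $A\in\mathbb R^{n_h\times n_x}$, $W\in\mathbb R^{n_y\times n_h}$ and $0\le\alpha\le1$. The approximate activations form a fixed matrix $\tilde H\in\mathbb R^{n_h\times N}$. Examples are $CX$ and $\phi(CX)$ in Forward Alignment, and $X$ itself in Activation Sharing.

The acceptable outputs form a nonempty closed convex set $\mathcal Y$, with nearest-point projection $\Pi$. The error and the loss are

$$E=\Pi(F)-F,\qquad \mathcal L=\tfrac12\|E\|^2, \tag{3}$$

so that $E=-\nabla_F\mathcal L$. The choice $\mathcal Y=\{Y\}$ gives the squared loss. A ball around $Y$ gives regression with a tolerance. The set $\{F:y_{ki}F_{ki}\ge1\text{ for all }k,i\}$, with labels $y_{ki}=\pm1$, gives the squared hinge loss.

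Forward Alignment is the system

$$\dot W=E\tilde H^T,\qquad \dot A=\big(D\odot (W^TE)\big)X^T, \tag{4}$$

where $D=\phi'(AX)$. Where an entry of $AX$ is zero, the corresponding entry of $D$ may take any value in $[\alpha,1]$. A *solution* is a maximally continued, locally absolutely continuous curve that satisfies equation (4) at almost every time. This covers every choice of $\phi'(0)$ in $[\alpha,1]$.

### 3.2 Convergence from every initialization

**Theorem 1.** *Suppose that $\alpha>0$ and that $X$ and $\tilde H$ have full column rank. Solutions of equation (4) exist from all initial weights, and every solution is defined for all $t\ge0$.*

*(a) Every solution satisfies*

$$\frac1t\int_0^t\mathcal L\,ds=O(t^{-3/5}). \tag{5}$$

*(b) The weights are bounded, $\int_0^\infty\mathcal L\,dt<\infty$, and $\lim_{t\to\infty}E=0$, provided that at least one of the following holds:*

1. *there is one output neuron;*
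2. *the inputs are orthogonal;*
3. *the network is linear, that is, $\alpha=1$;*
4. *$\mathcal Y$ has nonempty interior. In this case the weights also converge.*

*Conversely, if $\alpha=0$, or if $X$ or $\tilde H$ lacks full column rank, then for some target $Y\neq0$ the squared loss has a solution with $E\equiv Y$.*

Equation (1) is the case $\alpha=1$, $X=I$, $\tilde H=C$ and $\mathcal Y=\{T\}$. We include the linear case to recover the theorem of [1]; the new content is $\alpha<1$. A width of $n_h=N$ is allowed, and the weights need not remain near their initial values. BP has no such guarantee, since $A=0$, $W=0$ is one of its equilibria.

The same argument covers the softmax cross-entropy loss.

**Corollary 1.** *Keep the assumptions of Theorem 1, but let $\mathcal L(F)$ be any nonnegative convex function with Lipschitz gradient, and set $E=-\nabla\mathcal L(F)$. Then $\frac1t\int_0^t\mathcal L\,ds\to\inf\mathcal L$ along every solution.*

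### 3.3 How does Forward Alignment converge without a conservation law?

We outline the proof, which is given in Appendix A.

First, the output layer accumulates the error. Since $\phi$ is positively homogeneous, both $\int\|E\|^2$ and $\|A\|^2$ are at most of order $1+\|W\|$. A persistent error therefore forces $W$ to grow.

Second, $\|W\|^2$ grows only through the backpropagated error $W^TE$. This same signal drives the first layer, which follows the exact gradient and reduces the loss at a rate at least of order $\|W^TE\|^2$.

Third, the approximate update can raise the loss, but only at a rate of order $\|A\|\|E\|^2$. If $\|W\|$ has stayed below $\rho\ge1$, the total increase is $O(\rho^{3/2})$. On the other hand, reaching a large norm $\rho$ by time $t$ requires a total decrease of order $\rho^4/t$. Hence $\rho=O(t^{2/5})$, which gives equation (5).

## 4 Extension to ASAP and deep networks

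### 4.1 Learning with shared activations and asymmetric paths

Woo et al. leave the first layer random and fixed. If its output is shared by the next two layers, we obtain equation (4) with $\tilde H=X$. The raw data then need not be linearly independent.

**Corollary 2.** *Let $0<\alpha<1$, and let the columns of $\Xi$ be nonzero and pairwise nonparallel. Set $X=\tilde H=\phi(W_0\Xi)$, where $W_0$ has $n_x=n_h$ rows and independent standard Gaussian entries. With probability tending to one as $n_x\to\infty$, the assumptions of Theorem 1 hold.*

ASAP also replaces $W$ in the feedback path by a separate matrix $B$. Following Kolen and Pollack [11], the two matrices receive the same update and the same weight decay:

$$\dot W=E\tilde H^T-\lambda W,\qquad \dot B=E\tilde H^T-\lambda B,\qquad \dot A=\big(D\odot(B^TE)\big)X^T-\lambda A. \tag{6}$$

It is known that $B-W\to0$ [1, 11]. The next theorem, proved in Appendix B, bounds the error.

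**Theorem 2.** *Keep the assumptions of Theorem 1, and let $\mathcal Y=\{Y\}$. There is a constant $K$, depending only on $\alpha,X,\tilde H,Y$, such that for every $0<\lambda\le1$, every solution of equation (6) is bounded and satisfies*

$$\limsup_{t\to\infty}\frac1t\int_0^t\|E\|^2\,ds\le K\lambda^{3/5}.$$

### 4.2 Learning with several nonlinear layers

Let $L\ge2$, $W_l\in\mathbb R^{n_l\times n_{l-1}}$, $H_0=X$ and $Z_l=W_lH_{l-1}$. Set $F=Z_L$ and $\delta_L=E$, with $E$ as in equation (3). For $l<L$, set

$$H_l=\phi(Z_l),\qquad \delta_l=\phi'(Z_l)\odot(W_{l+1}^T\delta_{l+1}). \tag{7}$$

Given fixed matrices $\tilde H_l\in\mathbb R^{n_l\times N}$ and a bounded continuous learning rate $\eta(t)\ge0$, the rule is

$$\dot W_1=\delta_1X^T,\qquad \dot W_l=\eta(t)\,\delta_l\tilde H_{l-1}^T\quad(2\le l\le L). \tag{8}$$

Kinks in different layers interact, so here we define solutions by smoothing. Let

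$$\phi_\varepsilon(z)=\tfrac{1+\alpha}2z+\tfrac{1-\alpha}2\sqrt{z^2+\varepsilon^2}.$$

A *limit solution* is a locally uniform limit, along a sequence $\varepsilon\to0$, of the solutions obtained with $\phi_\varepsilon$ from the given initial weights.

**Theorem 3.** *Limit solutions exist on $[0,\infty)$ from all initial weights, and each has the following properties.*

*(a) Let $\eta\equiv1$, and let $\tilde H_{L-1}$ have full column rank. The inputs and $\alpha\in[0,1]$ are arbitrary. Then $\|W_L\|\to\infty$ or $\int_0^\infty\mathcal L\,dt<\infty$. If the weights are bounded, then $E\to0$.*

*(b) Let $L=3$, $n_3=1$, $\eta\equiv1$ and $\alpha>0$. Let $X,\tilde H_1,\tilde H_2$ have full column rank, and use the squared hinge loss. From every initialization, the weights converge to a point of zero loss.*

*(c) Let $\alpha>0$, let $X$ have full column rank, and let $n_{l-1}\ge n_l+N$ for $2\le l\le L$. Suppose that $\eta(t)=O(t^{-p})$ for some $p>1-1/(2^L-2)$. From Lebesgue almost every initialization, the weights converge and the loss decays exponentially.*

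The proof is in Appendix C. Part (c) permits $\int_0^\infty\eta\,dt=\infty$, as well as an arbitrarily long initial phase at any rate. It uses the fact that Forward Alignment changes $W_l$ only on the column space of $\tilde H_{l-1}$. The unchanged part of $W_l$ keeps the feedback path injective, however far the weights move.

## 5 Discussion

We have shown that the convergence of Forward Alignment needs neither linearity nor balanced weights. The proofs also do not require the true and approximate activations to align. This is consistent with the suggestion in [1, Appendix A.2] that alignment accompanies learning without causing it.

Some questions remain. For exact regression with several outputs and nonorthogonal inputs, we prove convergence only in time average when $\alpha<1$. We do not claim that the exponent $3/5$ is optimal. At a constant learning rate, unconditional convergence in deep nonlinear networks is proved only in the setting of Theorem 3(b). Finite step sizes and multiple sharing blocks are not treated.

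# Appendices

The letter $c$ denotes a positive constant that may change from line to line. It may depend on the problem and the initial weights, but not on time. Differential relations hold almost everywhere. When $X$ has full column rank, $\sigma>0$ denotes its smallest singular value.

## A Forward Alignment with one hidden layer

### A.1 Mathematical proof of Theorem 1

The right-hand sides of equations (4) and (6) are upper semicontinuous set-valued maps with nonempty compact convex values. For such maps, a solution starts from every point and can be continued as long as it stays bounded [12, §7].

An absolutely continuous function has derivative zero almost everywhere on its zero set. Therefore $\dot H=D\odot(\dot AX)$, whichever values $D$ takes at the kinks.

Fix $Y\in\mathcal Y$ and $r\ge0$ such that $\mathcal Y$ contains the closed ball of radius $r$ around $Y$. Take $r>0$ if $\mathcal Y$ has nonempty interior. The projection satisfies $\langle E,Y'-\Pi(F)\rangle\ge0$ for all $Y'\in\mathcal Y$. Choosing $Y'=Y-rE/\|E\|$ when $E\ne0$ gives

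$$\langle E,Y-F\rangle\ge\|E\|^2+r\|E\|. \tag{9}$$

Here $r$ plays the role of the margin in the perceptron convergence proof. We define

$$Q=W^TE,\qquad G=(D\odot Q)X^T,\qquad U=Y\tilde H^+,\qquad V=\tfrac12\|A\|^2-\langle U,W\rangle,$$

and $\rho(t)=1+\max_{s\le t}\|W(s)\|$. The pseudoinverse satisfies $\tilde H^+\tilde H=I$, so $U\tilde H=Y$. The homogeneity identity $D\odot(AX)=H$, used for BP in [13], gives

$$\langle A,G\rangle=\langle H,Q\rangle=\langle E,F\rangle. \tag{10}$$

**Lemma 1** (Barbalat's lemma). *A nonnegative, uniformly continuous, integrable function on $[0,\infty)$ tends to zero.*

**Lemma 2.** *Every solution is defined for all $t\ge0$, and*

$$\tfrac12\|A(t)\|^2+\int_0^t\big(\|E\|^2+r\|E\|\big)\,ds\le c\,(1+\|W(t)\|). \tag{11}$$

*Proof.* We have $\langle U,\dot W\rangle=\langle U\tilde H,E\rangle=\langle Y,E\rangle$. By equations (9) and (10),

$$\dot V=-\langle E,Y-F\rangle\le-\|E\|^2-r\|E\|.$$

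Integration gives inequality (11). By Cauchy–Schwarz,

$$\rho(t)\le\rho(0)+\|\tilde H\|\int_0^t\|E\|\,ds\le c+c\sqrt{t\rho(t)}.$$

Thus $W$, and then $A$, is bounded on bounded time intervals. ∎

**Lemma 3.** *With $\kappa=\alpha^2\sigma^2$ and $b=\|\tilde H\|\|X\|$,*

$$\dot{\mathcal L}\le-\kappa\|Q\|^2+b\|A\|\|E\|^2, \tag{12}$$

$$\rho(t)^2\le c+c\int_0^t\|Q\|\,ds. \tag{13}$$

*Proof.* The chain rule gives

$$\dot{\mathcal L}=-\langle E,\dot WH\rangle-\langle G,\dot A\rangle=-\langle E,E\tilde H^TH\rangle-\|G\|^2.$$

Here $\|H\|\le\|A\|\|X\|$ and $\|G\|\ge\sigma\|D\odot Q\|\ge\alpha\sigma\|Q\|$, which proves inequality (12). Inequality (13) follows by integrating $\frac d{dt}\frac12\|W\|^2=\langle Q,\tilde H\rangle$. ∎

**Lemma 4.** *Suppose that $\dot{\mathcal L}\le-q^2+m\|E\|^2$ on $[0,t]$, where $q\ge0$ is measurable and $m\ge0$ is constant. Let $S=\int_0^t\|E\|\,ds$. Then*

$$\Big(\int_0^tq\,ds\Big)^2\le S\,\big(\|E(0)\|+mS\big).$$

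*Proof.* For $\nu>0$, let $u=(\|E\|^2+\nu^2)^{1/2}$. Then $\dot u=\dot{\mathcal L}/u\le-q^2/u+m\|E\|$, so $\int_0^tq^2/u\,ds\le u(0)+mS$. Apply $(\int q)^2\le\int u\cdot\int q^2/u$ and let $\nu\to0$. ∎

We now prove the theorem.

**Part (a).** By inequality (11), $\|A\|\le c\rho(t)^{1/2}$ on $[0,t]$ and $\int_0^t\|E\|^2ds\le c\rho(t)$. Integrating inequality (12) and using $\mathcal L\ge0$ gives

$$\int_0^t\|Q\|^2ds\le c\rho(t)^{3/2}.$$

By inequality (13) and Cauchy–Schwarz, $\rho^2\le c+c\,t^{1/2}\rho^{3/4}$. Since $\rho\ge1$, we obtain $\rho\le c(1+t)^{2/5}$. Inequality (11) now gives equation (5).

**Part (b).** It suffices to bound $W$. Inequality (11) then bounds $A$ and $\int_0^\infty\mathcal L\,dt$. The velocities are bounded as well, so $\mathcal L$ is Lipschitz in time and Lemma 1 gives $E\to0$.

*Case 1.* With one output, $\|Q\|=\|W\|\|E\|$. Since $\|A\|^2\le c(1+\|W\|)$, there is $R>\|W(0)\|$ such that $\kappa\|W\|^2-b\|A\|\ge1$ whenever $\|W\|\ge R$.

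Suppose that $\|W(t)\|>R$, and let $t_0<t$ be the last time with $\|W(t_0)\|=R$. Inequality (12) gives $\|E(s)\|\le e^{-(s-t_0)}\|E(t_0)\|$ on $[t_0,t]$. Moreover,

$$\|E(t_0)\|\le\|Y\|+R\|A(t_0)\|\|X\|\le c,$$

with $c$ independent of $t_0$. Hence $\|W(t)\|\le R+c\|\tilde H\|$.

*Cases 2 and 3.* Let $Z=AX$ and $\Lambda=X^TX$, so that $\dot Z=(D\odot Q)\Lambda$. Define $\psi(z)=z$ for $z\ge0$ and $\psi(z)=z/\alpha$ for $z<0$. The derivative of $\psi(Z)$ is $\dot Z$ divided entrywise by $D$. If $\Lambda$ is diagonal or $\alpha=1$, this derivative equals $Q\Lambda$. Consequently,

$$\tfrac12\|W\|^2-\langle\psi(Z)\Lambda^{-1},\tilde H\rangle$$

is constant. It follows that $\|W\|^2\le c+c\|A\|\le c(1+\|W\|)^{1/2}$, so $W$ is bounded.

*Case 4.* Since $r>0$, inequality (11) gives $\int_0^t\|E\|\,ds\le c\rho(t)$. Apply Lemma 4 with $q=\sqrt\kappa\|Q\|$ and $m=c\rho(t)^{1/2}$. It yields $\int_0^t\|Q\|\,ds\le c\rho^{5/4}$. By inequality (13), $\rho^2\le c\rho^{5/4}$, so $\rho$ is bounded. Then $\int_0^\infty\|E\|\,dt<\infty$. Since $\|\dot A\|+\|\dot W\|\le c\|E\|$, the weights converge.

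**Converse.** Consider the curve $A(t)=0$, $W(t)=tY\tilde H^T$, along which $E\equiv Y$. If $\alpha=0$, it is a solution with $D=0$ for any $Y\ne0$. Otherwise, take $v\ne0$ with $\tilde Hv=0$ or $Xv=0$. Set $Y=uv^T$ with $u\neq0$, and let all entries of $D$ equal one. Then $W=0$ or $YX^T=0$, respectively. In both cases $G=0$, so the curve is a solution. ∎

### A.2 Proofs of the corollaries

*Proof of Corollary 1.* A nonnegative function with Lipschitz gradient satisfies $\|E\|^2\le c\mathcal L$. For any fixed matrix $Y$, convexity gives $\langle E,Y-F\rangle\ge\mathcal L(F)-\mathcal L(Y)$. The calculation in Lemma 2 therefore gives

$$\tfrac12\|A\|^2+\int_0^t\mathcal L\,ds\le t\mathcal L(Y)+c\rho,\qquad \rho\le c+c\sqrt{t(t+\rho)}.$$

Thus solutions are global, and $\rho$, $\|A\|^2$ and $\int_0^t\|E\|^2ds$ are all at most $c(1+t)$. Lemma 3 is unchanged. It gives $\int_0^t\|Q\|^2ds\le c(1+t)^{3/2}$, and then $\rho^2\le c(1+t)^{5/4}$. Hence $\limsup\frac1t\int_0^t\mathcal L\,ds\le\mathcal L(Y)$ for every $Y$. ∎

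*Proof of Corollary 2.* We use the standard kink argument, as in [14]. Let $\xi_i$ be the columns of $\Xi$. Suppose that $\sum_iv_i\phi(w^T\xi_i)=0$ for almost every $w$, and hence for every $w$. At a point that lies only on the hyperplane $\xi_i^\perp$, the gradient of this sum jumps by $(1-\alpha)v_i\xi_i$. Thus $v=0$, and the second moment matrix of a row of $X$ is positive definite. By the law of large numbers, $X^TX/n_x$ converges to this matrix. ∎

## B Asymmetric paths: proof of Theorem 2

We keep the notation of Appendix A, with $E=Y-F$. Equation (6) gives $B-W=e^{-\lambda t}(B(0)-W(0))$.

**Lemma 5.** *Every solution of equation (6) is bounded.*

*Proof.* By homogeneity,

$$\frac d{dt}\tfrac12\|A\|^2=\langle E,BH\rangle-\lambda\|A\|^2=-\|E\|^2+\langle E,Y+(B-W)H\rangle-\lambda\|A\|^2.$$

Young's inequality then gives

$$\frac d{dt}\tfrac12\|A\|^2\le-\tfrac12\|E\|^2+\|Y\|^2+(ce^{-2\lambda t}-\lambda)\|A\|^2,$$

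$$\frac d{dt}\tfrac12\|W\|^2\le\frac{\|\tilde H\|^2}{2\lambda}\|E\|^2-\frac\lambda2\|W\|^2.$$

Thus $J=\frac12\|A\|^2+\frac{\lambda}{2\|\tilde H\|^2}\|W\|^2$ satisfies $\dot J\le\|Y\|^2+(ce^{-2\lambda t}-\lambda)J$. Grönwall's inequality bounds $J$, and therefore $A$, $W$ and $B$. ∎

Below, $o(1)$ refers to $t\to\infty$ along a fixed solution, and $K$ depends only on $\alpha,X,\tilde H,Y$. By Lemma 5, $\dot A=G-\lambda A+o(1)$. The calculations of Lemmas 2 and 3 become

$$\dot V+2\lambda V=-\|E\|^2-\lambda\langle U,W\rangle+o(1), \tag{14}$$

$$\dot{\mathcal L}+2\lambda\mathcal L\le-\kappa\|Q\|^2+b\|A\|\|E\|^2+\lambda\|Y\|^2+o(1), \tag{15}$$

$$\frac d{dt}\|W\|^2+2\lambda\|W\|^2=2\langle Q,\tilde H\rangle. \tag{16}$$

For inequality (15), note that the two decay terms add $2\lambda\langle E,F\rangle$ to $\dot{\mathcal L}$, and that $\|E\|^2+2\langle E,F\rangle=\|Y\|^2-\|F\|^2$.

Let $\bar\rho=\limsup\|W\|$ and $I_t[g]=\int_0^te^{-2\lambda(t-s)}g(s)\,ds$. We have $I_t[1]\le1/(2\lambda)$ and $g(t)=I_t[\dot g+2\lambda g]+o(1)$. Applying $I_t$ to equation (14) gives

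$$\limsup\Big(\tfrac12\|A\|^2+I_t\big[\|E\|^2\big]\Big)\le\tfrac32\|U\|\bar\rho.$$

Applying it to inequality (15), and using $\mathcal L\ge0$, then gives

$$\limsup I_t\big[\|Q\|^2\big]\le K(1+\bar\rho^{3/2}).$$

Equation (16) and Cauchy–Schwarz yield $\bar\rho^4\le K\lambda^{-1}(1+\bar\rho^{3/2})$. Since $\lambda\le1$, we obtain $\bar\rho\le K\lambda^{-2/5}$.

Finally, equation (14) can be rewritten as

$$\|E\|^2=-\dot V-\lambda\|A\|^2+\lambda\langle U,W\rangle+o(1).$$

Since $V$ is bounded, the time average of $\|E\|^2$ has limit superior at most $\lambda\|U\|\bar\rho\le K\lambda^{3/5}$. ∎

## C Deep networks: proof of Theorem 3

We work with the smoothed system on an interval $[0,t_*]$, with $\varepsilon\le1$. The constants $c$ do not depend on $\varepsilon$ or $t_*$. We use

$$\alpha\le\phi_\varepsilon'\le1,\qquad |\phi_\varepsilon-\phi|\le\varepsilon,\qquad |\phi_\varepsilon(z)-z\phi_\varepsilon'(z)|\le\varepsilon.$$

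These bounds imply

$$\|H_l\|\le c\prod_{k\le l}(1+\|W_k\|),\qquad \|\delta_l\|\le\|E\|\prod_{k>l}\|W_k\|. \tag{17}$$

Let $\tau(t)=1+\int_0^t\eta\|E\|\,ds$.

**Lemma 6.** *For each $t_*$ and all sufficiently small $\varepsilon$, the smoothed solution exists on $[0,t_*]$ and satisfies*

$$\frac d{dt}\tfrac12\|W_1\|^2=\langle E,F\rangle+\theta,\qquad |\theta|\le\frac1{1+t_*}, \tag{18}$$

$$\|W_1\|^2+\int_0^t\|E\|^2ds\le c(1+t),\qquad \|W_l\|\le c\,\tau^{2^{L-l}}\quad(l\ge2). \tag{19}$$

*Proof.* The bound on $W_l$ follows by downward induction on $l$, because

$$\|\dot W_l\|\le c\,\dot\tau\prod_{k>l}\|W_k\|\le c\,\dot\tau\,\tau^{2^{L-l}-1}.$$

Next, $\frac d{dt}\frac12\|W_1\|^2=\langle\delta_1,Z_1\rangle$ and $\langle\delta_L,Z_L\rangle=\langle E,F\rangle$. For $l<L$,

$$\big|\langle\delta_l,Z_l\rangle-\langle\delta_{l+1},Z_{l+1}\rangle\big|\le\varepsilon\sqrt{n_lN}\,\|W_{l+1}^T\delta_{l+1}\|.$$

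Hence $|\theta|\le\varepsilon g(\max_l\|W_l\|)$ for an increasing function $g$ independent of $\varepsilon$.

By inequality (9), $\langle E,F\rangle\le\frac12\|Y\|^2-\frac12\|E\|^2$. Thus inequalities (19) hold as long as $|\theta|\le1/(1+t_*)$. They then bound all weight norms by a number $M=M(t_*)$ independent of $\varepsilon$. Choose $\varepsilon$ so that $\varepsilon g(M+1)\le1/(1+t_*)$. No weight norm can then reach $M+1$ by time $t_*$, which proves the lemma. ∎

The weights and their velocities are thus bounded on each finite interval, uniformly for small $\varepsilon$. The Arzelà–Ascoli theorem and a diagonal argument give a limit solution on $[0,\infty)$. Along any approximating sequence, $E$ converges locally uniformly. Passing to the limit in the integrated velocity bounds shows that every limit solution satisfies

$$\|\dot W_l\|\le c\|E\|\prod_{k>l}\|W_k\|. \tag{20}$$

When $X$ has full column rank, the smoothed system also satisfies

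$$\dot{\mathcal L}=-\sum_{l=1}^L\langle\delta_lH_{l-1}^T,\dot W_l\rangle\le-\sigma^2\|\delta_1\|^2+c\,\eta\sum_{l=2}^L\|H_{l-1}\|\|\delta_l\|^2. \tag{21}$$

**Part (a).** Let $U=Y\tilde H_{L-1}^+$, so that $\langle U,\dot W_L\rangle=\langle Y,E\rangle$. By inequality (9) and equation (18),

$$\tfrac12\|W_1\|^2+\int_0^t\big(\|E\|^2+r\|E\|\big)\,ds\le c\,(1+\|W_L(t)\|). \tag{22}$$

This passes to limit solutions and gives the stated alternative. If the weights are bounded, inequality (20) makes $\mathcal L$ Lipschitz in time, and Lemma 1 applies.

**Part (b).** We show that $\tau$ is bounded by comparing two estimates on $W_2$.

Let $y\in\{\pm1\}^N$ be the column of labels. Then $y_iE_i=|E_i|$, and we may take $Y=2y^T$ and $r=1$. Inequalities (19) and (22) give

$$\|W_1\|^2+\tau\le c(1+\|W_3\|)\le c\tau,\qquad \|W_2\|\le c\tau^2. \tag{23}$$

By inequalities (17), $\|H_1\|\le c\tau^{1/2}$, $\|H_2\|\le c\tau^{5/2}$ and $\|\delta_2\|\le c\tau\|E\|$. Inequality (21) becomes

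$$\dot{\mathcal L}\le-\sigma^2\|\delta_1\|^2+c\tau^{5/2}\|E\|^2.$$

Since $\tau$ is nondecreasing, Lemma 4 gives $\int_0^t\|\delta_1\|\,ds\le c\tau^{9/4}$. Also,

$$\frac d{dt}\tfrac12\|W_2\|^2=\langle W_2^T\delta_2,\tilde H_1\rangle\le\alpha^{-1}\|\tilde H_1\|\|\delta_1\|.$$

We obtain the upper estimate

$$\|W_2\|\le c\tau^{9/8}. \tag{24}$$

For the lower estimate, choose $v$ with $\tilde H_1^Tv=y$. Then

$$\dot W_2v=\sum_i|E_i|D_iW_3^T,$$

where each $D_i$ is diagonal with diagonal entries in $[\alpha,1]$. By inequalities (23), there are constants $c_1>0$ and $R_0\ge1$ such that $\|W_3\|\ge c_1\tau$ whenever $\tau\ge R_0$. Set $\gamma=\min\{1,\alpha c_1/(2\|\tilde H_2\|)\}$.

Suppose that $\tau(t_*)\ge2R$ with $R\ge R_0$. Choose $t_0<t_1$ with $\tau(t_0)=R$ and $\tau(t_1)=(1+\gamma)R$, and let $w=W_3(t_0)$. On $[t_0,t_1]$,

$$\|W_3-w\|\le\|\tilde H_2\|\gamma R\le\tfrac\alpha2\|w\|,$$

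so $wD_iW_3^T\ge\frac\alpha2\|w\|^2$ for every $i$. Since $\sum_i|E_i|\ge\|E\|$, integration gives

$$w\big(W_2(t_1)-W_2(t_0)\big)v\ge\tfrac\alpha2\|w\|^2\gamma R.$$

Dividing by $\|w\|\ge c_1R$ and using inequality (24), we obtain $R^2\le cR^{9/8}$. Hence $\tau(t_*)\le c$, uniformly in $t_*$ and small $\varepsilon$.

By inequalities (23), every limit solution therefore has bounded weights and $\int_0^\infty\|E\|\,dt<\infty$. The weights converge by inequality (20). The error then converges too, and its limit is zero because it is integrable.

**Part (c).** For $l\ge2$, let $P_l$ be the orthogonal projection onto the complement of the column space of $\tilde H_{l-1}$. Its rank is at least $n_{l-1}-N\ge n_l$. Thus, for almost every initialization,

$$s_l=\min_{\|v\|=1}\|P_lW_l(0)^Tv\|>0\qquad(2\le l\le L).$$

Equation (8) gives $\dot W_lP_l=0$. Hence $\|W_l^Tv\|\ge\|P_lW_l^Tv\|\ge s_l\|v\|$ at all times, and

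$$\|\delta_{l-1}\|\ge\alpha s_l\|\delta_l\|. \tag{25}$$

By decreasing $p$ within the allowed range, we may assume $p<1$. Inequalities (19) give $\int_0^t\|E\|\,ds\le c(1+t)$. Using $\eta\le c(1+t)^{-p}$ and integrating by parts, we get $\tau\le c(1+t)^{1-p}$. Since $\sum_{l=2}^{L-1}2^{L-l}=2^{L-1}-2$, inequalities (17) and (19) yield

$$\eta\max_{l<L}\|H_l\|\le c(1+t)^{1/2-p}\,\tau^{2^{L-1}-2}\le c(1+t)^{(1-p)(2^{L-1}-1)-1/2}.$$

The last exponent is negative by the assumption on $p$. By inequalities (21) and (25), there is a time $t_0$, independent of $\varepsilon$ and $t_*$, after which

$$\dot{\mathcal L}\le-\tfrac12\sigma^2\|\delta_1\|^2\le-\mu\mathcal L,\qquad \mu=\sigma^2\prod_{l=2}^L(\alpha s_l)^2.$$

Every limit solution therefore satisfies $\mathcal L(t)\le e^{-\mu(t-t_0)}\mathcal L(t_0)$ for $t\ge t_0$. Its weights grow at most polynomially by inequalities (19). The velocities in inequality (20) are thus integrable, and the weights converge. ∎
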